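# High-Accuracy Parallel Diffusion Sampling without Recursion: Stopped Drafts and Rare Repairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Given exact Gaussian posterior means, a smoothed distribution on $\mathbb R^n$ with finite second moment can be sampled to high accuracy in $\widetilde O(n)$ expected queries and $\widetilde O(\sqrt n)$ expected rounds (Anonymous, 2026). We give a short, self-contained proof of this theorem. A Metropolis test makes each Euler step accurate while rarely changing it. A parallel draft of many steps is cut at the first change, or when its likelihood ratio threatens to grow, and is then accepted by ordinary rejection sampling. One martingale estimate counts the cuts. The proof needs no recursive scheduler, drift guard, or imported sampling theorem, and it slightly improves both logarithmic factors of the original.

## 1 Introduction

A diffusion sampler normally waits for one denoiser answer before choosing its next query. Parallel samplers shorten this wait by guessing a stretch of the trajectory and checking the guess in a single batch.

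Let $x_\star\sim\pi$ be a random vector in $\mathbb R^n$. For an independent Brownian motion $B$, set $Y_t=tx_\star+B_t$. The oracle returns $f(t,y)=\mathbb E[x_\star\mid Y_t=y]$, defined for all $t>0$ and $y\in\mathbb R^n$ as the mean of

$$\pi_t^y(\mathrm dx)\propto \exp\big(\langle y,x\rangle-t\|x\|^2/2\big)\,\pi(\mathrm dx).$$

A *query* is one evaluation of $f$. A *round* is a finite batch of queries, all chosen before any of them is answered. The target is $\pi*\mathcal N(0,\delta I_n)$, which is the law of $\delta Y_{1/\delta}$.

Anonymous (2026) proved that near-linear queries and square-root depth suffice. That proof places the first-order rejection sampler (FORS) of Chen et al. (2026a) inside the recursive scheduler of Anari et al. (2026). Joining them requires explicit densities for the internal randomness of FORS, a guard on the drift at every dyadic scale, and a rejection bound at every level of the recursion. The theorem also follows from the stronger $\widetilde O(\sqrt n)$ query bound of Chen et al. (2026b), whose proof uses high-order regularity of the probability flow, a parametrix expansion, and covariance estimation.

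Our argument uses detailed balance, Gaussian moments, and orthogonality of martingale increments.

**The three ingredients.** We work on one geometric grid of $M=\widetilde O(n)$ steps.

**I. A repair that seldom acts.** The Euler noise is offered as the last candidate to a short Metropolis chain targeting the true transition. The result is highly accurate, and only $\widetilde O(\sqrt n)$ steps are changed on average. We can afford to end a draft at every change. The repair then never enters a likelihood ratio.

**II. A stopped likelihood ratio.** We draft Euler steps with a frozen drift and stop before the likelihood ratio can become large. Rejection sampling succeeds with constant probability from every starting state. A failed draft is simply redrawn.

**III. A count of blocks.** Early stops are paid for by the quadratic variation of the posterior mean. This gives $\widetilde O(\sqrt n)$ blocks on average along the true process. The count never exceeds $M$, so a total-variation error of $1/M$ transfers the bound to the algorithm. This replaces the guard.

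Section 2 gives the sampler and deduces the theorem from three propositions. Section 3 discusses earlier work. The propositions are proved in full after the references.

## 2 Algorithm and proof of the main theorem

**Theorem 2.1 (Main theorem).** *Let $n\ge1$, $\delta>0$ and $0<\varepsilon\le1$. Let $\pi$ be a Borel probability measure on $\mathbb R^n$ with a known finite bound $M_2^2\ge\mathbb E\|x_\star\|^2$, and put*

$$L=\log\big(\mathrm e(n+1)(1+M_2^2/\delta)/\varepsilon\big).$$

*With exact access to $f$, Algorithm 2 returns $X_{\rm out}$ with*

$$d_{\rm TV}\big(\mathrm{Law}(X_{\rm out}),\,\pi*\mathcal N(0,\delta I_n)\big)\le\varepsilon .$$

*Its number of queries $\mathsf Q$ and number of rounds $\mathsf D$ satisfy, with universal constants,*

$$\mathbb E[\mathsf Q]=O\big((n+L)L^2\big),\qquad \mathbb E[\mathsf D]=O\big(\sqrt n\,L\big).$$

This contains Theorem 2.1 of Anonymous (2026), and the explicit bounds of its Corollary I.3, in the same exact-real model. The zero-mean hypothesis made there is not needed.

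### 2.1 From a sequential chain to the parallel algorithm

**The grid.** For a positive integer $p$ and $0\le j\le M$, set

$$\eta=\frac1{16p(n+2p)},\qquad M=\frac p\eta,\qquad m=\Big\lfloor\frac1{\eta\sqrt n}\Big\rfloor,\qquad t_j=\frac{(1+\eta)^{j-M}}{\delta},\qquad a_j=\eta t_j. \tag{1}$$

Thus $t_{j+1}=t_j+a_j$, $t_M=1/\delta$, and $p\le m\le1/\eta\le M$. The integer $m$ is the maximum draft length. We take the least $p$ such that

$$\big(M_2/\sqrt\delta+10M^2\big)(4/5)^p\le\varepsilon/M. \tag{2}$$

Since $M\le48np^3$, the left side multiplied by $M$ is $O\big((1+M_2^2/\delta)\,n^3(9/10)^p\big)$. Hence $p=O(L)$.

**The sequential chain.** Write $\gamma=\mathcal N(0,I_n)$. Define the Euler map and the scaled change of drift by

$$\Phi_j(y,w)=y+a_jf(t_j,y)+\sqrt{a_j}\,w,\qquad g_{j,y}(w)=\sqrt{a_j}\,\big(f(t_{j+1},\Phi_j(y,w))-f(t_j,y)\big).$$

An Euler step uses $w\sim\gamma$. The true transition from $Y_{t_j}=y$ to $Y_{t_{j+1}}$ corresponds to a different law $\mu_{j,y}$ for $w$. Lemma A.1 shows that $g_{j,y}=\nabla\log(\mathrm d\mu_{j,y}/\mathrm d\gamma)$. The following routine uses this gradient to turn a sample of $\gamma$ into an approximate sample of $\mu_{j,y}$. Throughout, $\pi/2$ denotes the right angle.

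> **Algorithm 1: $\mathrm{Repair}_{j,y}(\xi)$.**
>
> 1. Draw independent candidates $c_1,\dots,c_{p-1}\sim\gamma$. Set $c_p=\xi$ and $\zeta=0$.
> 2. For $l=1,\dots,p$, perform the following *test*.
>    - Put $w_s=\zeta\cos s+c_l\sin s$ and $v(s)=\langle\dot w_s,g_{j,y}(w_s)\rangle$.
>    - Draw a unit-rate Poisson process $\Pi_l$ on $[0,\pi/2]\times[0,1]$.
>    - If no point $(s,r)\in\Pi_l$ has $r<-v(s)$, set $\zeta\leftarrow c_l$.
> 3. Return $\zeta$.

The *sequential chain* starts at $X_0\sim\mathcal N(0,t_0I_n)$ and moves by

$$X_{j+1}=\Phi_j\big(X_j,\mathrm{Repair}_{j,X_j}(\xi_j)\big),\qquad \xi_j\sim\gamma,$$

with fresh randomness at every step. Its *record* is $(X_0,\xi_0,X_1,\dots,\xi_{M-1},X_M)$. Step $j$ is *repaired* if $X_{j+1}\ne\Phi_j(X_j,\xi_j)$.

**Cutting a record into blocks.** Suppose a block starts at index $i<M$. Put $i^+=\min\{i+m,M\}$ and

$$\theta_j=\sqrt{a_j}\,\big(f(t_j,X_j)-f(t_i,X_i)\big),\qquad \Lambda_k=\sum_{j=i}^{k-1}\Big(\langle\theta_j,\xi_j\rangle+\tfrac12\|\theta_j\|^2\Big). \tag{3}$$

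The block is $(X_i,\xi_i,\dots,\xi_{k-1},X_k)$, where $k>i$ is the first index at which one of the following holds:

- **(S1)** $k=i^+$;
- **(S2)** step $k-1$ is repaired;
- **(S3)** $\Lambda_k+p\|\theta_k\|^2>1$.

The first block starts at $0$, and each later block starts where the previous one ends. The number of blocks is a function $N\le M$ of the record. In (S3), $\Lambda_k$ will be the log-likelihood ratio against a frozen-drift draft, and $p\|\theta_k\|^2$ is a margin for its next increment.

**The parallel sampler.** We generate the record one block at a time.

> **Algorithm 2: Stopped speculation.**
>
> Draw $X_0\sim\mathcal N(0,t_0I_n)$ and set $i=0$. While $i<M$, make the following *attempt* with fresh randomness.
>
> 1. *Draft.* Query $b=f(t_i,X_i)$. Set $z_i=X_i$ and $z_{j+1}=z_j+a_jb+\sqrt{a_j}\,G_j$ for $i\le j<i^+$, with independent $G_j\sim\gamma$.
> 2. *Evaluate.* Query all $f(t_j,z_j)$ in one round. Set $\theta_j=\sqrt{a_j}\,(f(t_j,z_j)-b)$ and $\xi_j=G_j-\theta_j$, so that $z_{j+1}=\Phi_j(z_j,\xi_j)$. Form the sums $\Lambda_k$ as in (3).
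> 3. *Repair.* For all $i\le j<i^+$ in parallel, compute $x_{j+1}=\Phi_j\big(z_j,\mathrm{Repair}_{j,z_j}(\xi_j)\big)$.
> 4. *Cut.* Let $k>i$ be the first index with $k=i^+$, or $x_k\neq z_k$, or $\Lambda_k+p\|\theta_k\|^2>1$.
> 5. *Accept.* With probability $\min\{1,\mathrm e^{\Lambda_k}/4\}$, append $(\xi_i,x_{i+1},\dots,\xi_{k-1},x_k)$ to the record and set $i\leftarrow k$. Otherwise discard the attempt.
>
> Return $X_{\rm out}=\delta X_M$.

### 2.2 Why the algorithm works

Let $\mathbf S$ and $\mathbf A$ be the laws of the record under the sequential chain and under Algorithm 2.

For the analysis only, define an *ideal repair* by two changes to Algorithm 1. It starts from an independent $\zeta\sim\mu_{j,y}$, and its Poisson processes live on $[0,\pi/2]\times[0,\infty)$. Let $\mathbf P$ be the law of the record when the sequential chain starts from $\mathrm{Law}(Y_{t_0})$ and uses ideal repairs.

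**Proposition 2.2 (Accurate and rare repairs).**

*(a) Once $f(t_j,y)$ is known, Algorithm 1 can be executed in one round with $O(1)$ expected queries, uniformly in $j,y,\xi$.*

*(b) Under $\mathbf P$, given the record up to $X_j=y$, the state $X_{j+1}$ has law $\mathrm{Law}(Y_{t_{j+1}}\mid Y_{t_j}=y)$. In particular, $X_j$ has the law of $Y_{t_j}$ for every $j$.*

*(c) $d_{\rm TV}(\mathbf P,\mathbf S)\le(M_2/\sqrt\delta+7M)(4/5)^p$.*

*(d) Under $\mathbf P$, the expected number of repaired steps is at most $9p\sqrt n$.*

**Proposition 2.3 (Stopped rejection).** *From any index $i<M$ and any state $X_i$, an attempt is accepted with probability at least $1/8$. The law of the accepted block is within total variation $3M(4/5)^p$ of the law of a block of the sequential chain with the same start.*

**Proposition 2.4 (Few blocks).** *$\mathbb E_{\mathbf P}N\le34\,p\sqrt n$.*

These are proved in Sections B, C and D, respectively.

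### 2.3 Proof of the main theorem

*Proof.* Block boundaries are stopping times. So under both $\mathbf S$ and $\mathbf A$, the conditional law of the next block depends only on its starting index and state. Couple the two records block by block using Proposition 2.3. There are at most $M$ blocks, so $d_{\rm TV}(\mathbf S,\mathbf A)\le3M^2(4/5)^p$. Proposition 2.2(c) and (2) now give

$$d_{\rm TV}(\mathbf P,\mathbf A)\le\varepsilon/M .$$

Under $\mathbf P$, the vector $\delta X_M$ has law $\pi*\mathcal N(0,\delta I_n)$ by Proposition 2.2(b). This proves accuracy.

The accepted attempts are exactly the blocks of the final record. Since $0\le N\le M$, Proposition 2.4 gives

$$\mathbb E_{\mathbf A}N\le\mathbb E_{\mathbf P}N+M\,d_{\rm TV}(\mathbf P,\mathbf A)\le35\,p\sqrt n .$$

By Proposition 2.3, the expected number of attempts is at most $8\,\mathbb E_{\mathbf A}N$. Given the past, each attempt uses at most three rounds and $O(m)$ expected queries, by Proposition 2.2(a). Whether an attempt is made depends only on the past, so summing over attempts gives

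$$\mathbb E[\mathsf D]=O(p\sqrt n),\qquad \mathbb E[\mathsf Q]=O(mp\sqrt n)=O(p/\eta)=O\big(p^2(n+p)\big).$$

Finally, $p=O(L)$. ∎

## 3 Related work

**Speculative diffusion.** Frozen-drift drafts appear in De Bortoli et al. (2025) and Hu et al. (2025). Anari et al. (2026) showed that accepting whole sequences gives square-root depth, and they handle a rejection by recursion. Theorem 2.1 in its $\widetilde O$ form is due to Anonymous (2026), as is the plan of combining Euler drafts with a high-accuracy correction. We keep that plan and replace both the correction and the scheduler.

**Rejection on path space.** Beskos & Roberts (2005) simulate diffusions by rejecting Brownian paths. Chen & Huang (2013) stop such paths at exit times to keep the likelihood ratio bounded. Running likelihood ratios also drive block verification in speculative sampling (Sun et al., 2024; Soen et al., 2026). Rule (S3) belongs to this family of ideas.

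**Corrections from gradients.** We take from Chen et al. (2026a) the view of one transition as a Gaussian tilt and the use of a trigonometric arc to integrate its gradient. The rotation argument for this arc goes back to Maurey and Pisier (Pisier, 1986). The Poisson test is the event rule of Peters & de With (2012) and of the bouncy particle sampler (Bouchard-Côté et al., 2018), which Bierkens et al. (2020) run along elliptical paths. Starting from the last forced acceptance is a standard device in perfect simulation (Murdoch & Green, 1998). Lam et al. (2026) give other score-only Metropolis correctors.

**Diffusion theory.** The process $Y$ is stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022). The telescoping bound in Lemma A.1(c) is the mechanism behind the nearly linear rate of Benton et al. (2024). Chen et al. (2026b) reduce the total number of queries to $\widetilde O(\sqrt n)$, and Wang & Zhang (2026) do so for targets supported on a cube. Both also treat score errors. We do not reprove these stronger results.

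Table 1: Guarantees under a second-moment bound and an exact oracle, with $\ell=1+\log(n+L)$. The second row is specialized to exact scores and rescaled to our notation.

| Result | Expected queries | Expected rounds |
|---|---|---|
| Anonymous (2026, Corollary I.3) | $O((n+L)L^2\ell)$ | $O(\sqrt n\,L\ell^3)$ |
| Chen et al. (2026b, Theorem 1.1) | $O(\sqrt n\,L^6)$ | $O(\sqrt n\,L^6)$ |
| Theorem 2.1 | $O((n+L)L^2)$ | $O(\sqrt n\,L)$ |

## 4 Limitations and conclusion

As in the original theorem, the oracle and the arithmetic are exact, only oracle calls are charged, and the costs are bounded in expectation. We do not treat approximate scores or optimize constants.

The simplification comes from letting the draft determine its own length. A block of fixed length can have a very large likelihood ratio, which leads to subdivision and to estimates at every scale. A stopped block can always be handled by plain rejection sampling, and it remains only to count the stops.

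## AI use statement

This paper was written by an AI system. The proofs have not been checked in a proof assistant.

## A Preliminaries

Fix $j<M$ and abbreviate $t=t_j$ and $a=a_j$. Set

$$y=Y_t,\qquad U=\sqrt a\,\big(x_\star-f(t,y)\big),\qquad G=(B_{t+a}-B_t)/\sqrt a,\qquad g=g_{j,y}.$$

Then $G\sim\gamma$ is independent of $(y,U)$, and $Y_{t+a}=\Phi_j(y,U+G)$. So $\mu_{j,y}$ is the conditional law of $U+G$ given $y$. Define

$$\Delta_j=\mathbb E\|g(U+G)\|^2=a_j\,\mathbb E\|f(t_{j+1},Y_{t_{j+1}})-f(t_j,Y_{t_j})\|^2 .$$

**Lemma A.1 (The true transition).**

*(a) For each $y$, we have $\mu_{j,y}=\mathrm e^{\psi}\gamma$ with $\psi$ smooth, and $\nabla\psi(w)=g(w)=\mathbb E[U\mid y,\,U+G=w]$.*

*(b) $\mathbb E\|g(U+G)\|^{2p}\le\mathbb E\|U\|^{2p}\le(4p)^{-p}$.*

*(c) $\sum_{j<M}\Delta_j\le2\eta np$.*

*Proof.* (a) The density of $\mu_{j,y}$ relative to $\gamma$ is

$$\mathrm e^{\psi(w)}=\mathbb E\big[\mathrm e^{\langle U,w\rangle-\|U\|^2/2}\,\big|\,y\big].$$

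It is a Gaussian convolution divided by the Gaussian density, so it is positive and smooth. Differentiation and Bayes' rule give $\nabla\psi(w)=\mathbb E[U\mid y,\,U+G=w]$. As a function of $x_\star$, the exponent equals

$$\langle af(t,y)+\sqrt a\,w,\;x_\star\rangle-a\|x_\star\|^2/2+\text{const}.$$

Reweighting $\pi_t^y$ by its exponential gives $\pi_{t+a}^{\Phi_j(y,w)}$, under which $U$ has mean $g(w)$.

(b) The first inequality is conditional Jensen. For the second, $x_\star=(y-B_t)/t$ gives $U=\sqrt\eta\,(\mathbb E[Z\mid y]-Z)$, where $Z=B_t/\sqrt t\sim\gamma$. Since $\mathbb E\|Z\|^{2p}=n(n+2)\cdots(n+2p-2)$, the Minkowski and Jensen inequalities give

$$\mathbb E\|U\|^{2p}\le\big(4\eta(n+2p)\big)^p=(4p)^{-p}.$$

(c) Let $\rho_j=\mathbb E\|x_\star-f(t_j,Y_{t_j})\|^2$. Comparison with the estimator $Y_{t_j}/t_j$ gives $\rho_j\le n/t_j$. By (a) and Pythagoras,

$$\Delta_j=\mathbb E\|U\|^2-\mathbb E\|U-g(U+G)\|^2=\eta t_j(\rho_j-\rho_{j+1}).$$

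Summation by parts yields

$$\sum_{j<M}\Delta_j\le\eta\Big(t_0\rho_0+\sum_{j=1}^{M-1}(t_j-t_{j-1})\rho_j\Big)\le\eta n(1+M\eta)=\eta n(1+p)\le2\eta np.\qquad∎$$

## B The Metropolis repair

### B.1 The slope along an arc

The next estimate controls the accuracy of a repair when $q=p$, and its frequency when $q=1$. We keep the notation of Section A, so expectations include $y=Y_{t_j}$.

**Lemma B.1 (Arc estimate).** *Let $c\sim\gamma$ be independent of $(y,U,G)$. Put $w_s=(U+G)\cos s+c\sin s$ and $v(s)=\langle\dot w_s,g(w_s)\rangle$. For every integer $q\ge1$,*

$$\mathbb E\min\Big\{1,\int_0^{\pi/2}|v(s)|^q\,\mathrm ds\Big\}\le2^{-p}+5\big(q^q\,\mathbb E\|g(U+G)\|^{2q}\big)^{1/2}.$$

*Proof.* By Lemma A.1(b) and Markov's inequality, the event $\|U\|>1$ contributes at most $2^{-p}$.

Fix $s\in[0,\pi/2]$ and condition on $(y,U)$ with $\|U\|\le1$. By rotation invariance, $(w_s,\dot w_s)$ is Gaussian in $\mathbb R^{2n}$ with identity covariance and mean $(U\cos s,-U\sin s)$. The pair $(U+G,c)$ is Gaussian with the same covariance and mean $(U,0)$. The squared distance between the means is $d^2=2(1-\cos s)\|U\|^2\le2$. Hence the density of the first law relative to the second has second moment $\mathrm e^{d^2}\le\mathrm e^2$.

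Change measure and apply Cauchy–Schwarz over all the variables:

$$\mathbb E\big[\mathbf 1_{\{\|U\|\le1\}}|v(s)|^q\big]\le\mathrm e\,\big(\mathbb E\langle c,g(U+G)\rangle^{2q}\big)^{1/2}\le\mathrm e\,\big(q^q\,\mathbb E\|g(U+G)\|^{2q}\big)^{1/2}.$$

The last step uses the independence of $c$ and the Gaussian moment bound $(2q-1)!!\le q^q$. Integrate over $s$ and use $\mathrm e\cdot\pi/2<5$. ∎

### B.2 Proof of Proposition 2.2

**(a) Cost.** Draw all candidates and Poisson processes in advance, and put $c_0=0$. A test with empty $\Pi_l$ accepts regardless of the current point. Each $\Pi_l$ is empty with probability $\mathrm e^{-\pi/2}>1/5$.

Let $K$ be the number of tests after the last empty $\Pi_l$, with $K=p$ if none is empty. Then $\mathbb P(K\ge h)\le(4/5)^h$ for every integer $h\ge0$. The current point after $p-K$ tests is $c_{p-K}$, so those tests need no queries.

Each remaining test starts from one of the $K$ known points $c_{p-K},\dots,c_{p-1}$. In one round, query $g_{j,y}$ at the arc point for every remaining Poisson point and every possible start. These answers determine the output. Given $K$, each remaining $\Pi_l$ is conditioned to be nonempty and has expected size $(\pi/2)/(1-\mathrm e^{-\pi/2})<2$. The expected number of queries is therefore at most $2\,\mathbb EK^2=O(1)$.

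**(b) Exactness of the ideal repair.** An ideal test moves from $\zeta$ to the candidate $c$ with probability

$$\alpha(\zeta,c)=\exp\Big(-\int_0^{\pi/2}v_-(s)\,\mathrm ds\Big),\qquad v_\pm=\max\{\pm v,0\}.$$

Exchanging $\zeta$ and $c$ reverses the arc, so $\alpha(c,\zeta)=\exp(-\int v_+)$. By Lemma A.1(a), $\int v=\psi(c)-\psi(\zeta)$. Hence

$$\mathrm e^{\psi(\zeta)}\alpha(\zeta,c)=\mathrm e^{\psi(c)}\alpha(c,\zeta).$$

For an independent candidate $c\sim\gamma$, this is detailed balance with respect to $\mu_{j,y}=\mathrm e^\psi\gamma$. All $p$ candidates, including $c_p=\xi_j$, are independent with law $\gamma$. So the current point has law $\mu_{j,y}$ before and after every test, which proves (b).

It also follows that, under $\mathbf P$, the slope $v$ in each test of step $j$ has the law considered in Lemma B.1.

**(c) Accuracy.** At step $j$ of the ideal chain, also run Algorithm 1 at the same state. Give it the same candidates and those Poisson points that have $r\le1$.

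The probability that a given ideal test has a point with $1<r<-v(s)$ is at most

$$\mathbb E\min\Big\{1,\int(|v|-1)_+\Big\}\le\mathbb E\min\Big\{1,\int|v|^p\Big\}\le6\cdot2^{-p},$$

by Lemmas B.1 and A.1(b). If no test has such a point, both runs follow the rule of Algorithm 1. They then coincide from the first test that has no point with $r\le1$. Their outputs therefore differ with probability at most

$$6p\,2^{-p}+(4/5)^p\le7(4/5)^p,$$

where we used $p(5/8)^p\le1$.

For the initial state, $d_{\rm TV}\big(\mathcal N(t_0x,t_0I_n),\mathcal N(0,t_0I_n)\big)\le\sqrt{t_0}\,\|x\|$. Since $(1+\eta)^{1/\eta}\ge2$, we have $t_0\le2^{-p}/\delta$. Averaging over $x\sim\pi$ gives

$$d_{\rm TV}\big(\mathrm{Law}(Y_{t_0}),\mathcal N(0,t_0I_n)\big)\le\sqrt{t_0}\,M_2\le(4/5)^pM_2/\sqrt\delta .$$

Couple the initial states optimally, and couple the two chains as above until they first disagree. A union bound over the initialization and the $M$ steps proves (c).

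**(d) Frequency of repairs.** Step $j$ is repaired only if its last test rejects $c_p=\xi_j$. Under $\mathbf P$, Lemma B.1 with $q=1$ bounds the probability of this by

$$\mathbb E\min\Big\{1,\int|v|\Big\}\le2^{-p}+5\sqrt{\Delta_j}.$$

By (2), Cauchy–Schwarz and Lemma A.1(c), the sum over $j$ is at most

$$1+5\sqrt{M\cdot2\eta np}=1+5p\sqrt{2n}\le9p\sqrt n.\qquad∎$$

## C Rejection sampling of a stopped draft

*Proof of Proposition 2.3.* Fix $i$ and $X_i$, and put $x_i=X_i$. Let $\nu$ be the law of the block $(x_i,\xi_i,\dots,x_k)$ produced by lines 1–4 of Algorithm 2.

**The likelihood ratio.** For $j<k$ we have $x_j=z_j$. The drafted block therefore obeys

$$x_{j+1}=\Phi_j\big(x_j,\mathrm{Repair}_{j,x_j}(\xi_j)\big),\qquad i\le j<k,$$

and line 4 is exactly the rule (S1)–(S3). The only difference from a block of the sequential chain is that, given the past, $\xi_j$ has law $\mathcal N(-\theta_j,I_n)$ instead of $\gamma$.

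The density of $\gamma$ relative to $\mathcal N(-\theta_j,I_n)$ at $\xi_j$ is $\exp(\langle\theta_j,\xi_j\rangle+\|\theta_j\|^2/2)$. The conditional law of $x_{j+1}$ given $(x_j,\xi_j)$ is the same in both constructions. The event $\{k=h\}$ is determined by the record up to $x_h$, so on this event we may multiply the first $h-i$ density ratios. Thus the sequential block has density

$$W=\mathrm e^{\Lambda_k}$$

relative to $\nu$. In particular, $\mathbb E_\nu W=1$.

**Its tail.** On the event $\{j<k\}$ we have $\Lambda_j+p\|\theta_j\|^2\le1$. This includes $j=i$, where both terms vanish. Moreover,

$$\Lambda_{j+1}=\Lambda_j+\langle\theta_j,G_j\rangle-\tfrac12\|\theta_j\|^2,$$

and $G_j$ is independent of $(\mathbf 1_{\{j<k\}},\Lambda_j,\theta_j)$. Integrating out $G_j$ gives

$$\mathbb E_\nu\big[\mathbf 1_{\{j<k\}}\mathrm e^{(p+1)\Lambda_{j+1}}\big]=\mathbb E_\nu\big[\mathbf 1_{\{j<k\}}\mathrm e^{(p+1)(\Lambda_j+p\|\theta_j\|^2/2)}\big]\le\mathrm e^{p+1}.$$

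Summing over the at most $m$ possible values of $j=k-1$ gives $\mathbb E_\nu W^{p+1}\le m\,\mathrm e^{p+1}$. Therefore

$$u:=\mathbb E_\nu(W-4)_+\le4^{-p}\,\mathbb E_\nu W^{p+1}\le3M(4/5)^p\le\tfrac12,$$

where the last inequality follows from (2).

**Acceptance.** An attempt is accepted with probability $\mathbb E_\nu\min\{W,4\}/4=(1-u)/4\ge1/8$. The accepted block has density $\min\{W,4\}/(1-u)$ relative to $\nu$. Both this density and $W$ dominate $\min\{W,4\}$, whose integral is $1-u$. The two laws are therefore within total variation $u$. ∎

## D Counting the blocks

*Proof of Proposition 2.4.* Work under $\mathbf P$. At most $M/m+1\le3p\sqrt n$ blocks end by (S1). By Proposition 2.2(d), the expected number ending by (S2) is at most $9p\sqrt n$. It remains to treat (S3).

Let $\mathcal F_j$ be generated by the record up to $X_j$, and put $b_j=f(t_j,X_j)$. Lemma A.1(a) gives $\mathbb E[g(U+G)\mid y]=\mathbb E[U\mid y]=0$. Together with Proposition 2.2(b), this shows that $(b_j)$ is a square-integrable $(\mathcal F_j)$-martingale with $a_j\mathbb E\|b_{j+1}-b_j\|^2=\Delta_j$. Also, $\xi_j\sim\gamma$ is independent of $\mathcal F_j$.

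The event that a block starts at $i$ belongs to $\mathcal F_i$. On this event, write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$, let $k$ be the end of the block, and set

$$H=\sum_{j=i}^{k-1}a_j\|b_{j+1}-b_j\|^2,\qquad R=\sum_{j=i}^{k-1}\langle\theta_j,\xi_j\rangle,\qquad V=\sum_{j=i}^{k-1}\|\theta_j\|^2 .$$

Since $m\eta\le1$, we have $a_i\le a_j\le\mathrm e\,a_i$ for $i\le j\le i^+$. The index $k$ is a bounded stopping time. Orthogonality of martingale increments therefore gives, for these $j$,

$$\mathbb E_i\|\theta_{j\wedge k}\|^2\le\mathrm e\,a_i\,\mathbb E_i\|b_{j\wedge k}-b_i\|^2\le\mathrm e\,\mathbb E_iH .$$

In particular, $\mathbb E_i\|\theta_k\|^2\le\mathrm e\,\mathbb E_iH$. The terms $\mathbf 1_{\{j<k\}}\langle\theta_j,\xi_j\rangle$ are also martingale increments, so

$$\mathbb E_iR^2=\mathbb E_iV\le\mathrm e\,m\,\mathbb E_iH.$$

Now $\Lambda_k=R+V/2$ and $R\le(1+R^2)/2$. Hence (S3) implies $R^2+V+2p\|\theta_k\|^2>1$. By Markov's inequality and $p\le m$,

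$$\mathbb P\big(\text{the block ends by (S3)}\mid\mathcal F_i\big)\le2\mathrm e\,(m+p)\,\mathbb E_iH\le11m\,\mathbb E_iH .$$

Multiply by the indicator that a block starts at $i$, take expectations, and sum over $i$. The blocks partition the steps, so the expected sum of their values of $H$ is $\sum_j\Delta_j$. By Lemma A.1(c) and (1), the expected number of blocks ending by (S3) is at most

$$11m\cdot2\eta np\le22\,p\sqrt n .$$

Adding the three contributions gives $\mathbb E_{\mathbf P}N\le34\,p\sqrt n$. ∎
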